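# Moments of distortion in dimensionality reduction: a short proof

Claude

*Autonomous unpublished manuscript*

## Abstract

The quality of a dimensionality reduction is often judged by an average over pairs of points. Bartal, Fandina and Neiman (NeurIPS'19) bounded all the $q$-moments of the distortion of a Gaussian projection into $k$ dimensions simultaneously. They also showed that these bounds, which undergo a phase transition at $q=k$, are essentially tight. Their proof treats five ranges of $q$ separately and uses several unrelated lower bound techniques.

We give a short, self-contained proof of the theorem, including its tightness assertion. All five upper bounds follow from one density estimate, one union bound and one application of Markov's inequality. All the lower bounds are proved on the equilateral space, by the Cauchy–Schwarz inequality.

## 1 Introduction

*Metric dimensionality reduction* represents a finite point set in a few dimensions while keeping its distances approximately intact. The standard method for Euclidean data is the Johnson–Lindenstrauss (JL) transform (6). When the target dimension is fixed, the worst case distortion of every method grows polynomially with the number of points. Bartal, Fandina and Neiman (4) showed that *average case* measures behave much better. Our goal is a simple proof of their main result.

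**Moments of distortion.** For an embedding $f$ of a finite metric space $X$ into $\ell_2^k$ and a pair $u\ne v$, let
$$R(u,v)=\frac{\|f(u)-f(v)\|}{d_X(u,v)},\qquad dist_f(u,v)=\max\{R(u,v),\,1/R(u,v)\}.$$
For a distribution $\Pi$ over $\binom X2$, write $\|\cdot\|_{q,\Pi}$ for the norm of $L_q(\Pi)$. We omit $\Pi$ when it is the uniform distribution $\mathcal U$.

**Definition 1** ($\ell_q$-distortion (1; 4)). *For $1\le q\le\infty$, let $\ell_q\text{-}dist^{(\Pi)}(f)=\|dist_f\|_{q,\Pi}$.*

**Moment analysis of dimensionality reduction.** The main theorem of (4), their Theorem 1, answers the following question.

**Problem 1.** *How small can the $\ell_q$-distortion be made when an $n$-point Euclidean set is mapped into $\ell_2^k$, either for a given $q$ or for all $q$ at once?*

The theorem has two parts: upper bounds for the JL transform, and the assertion that no embedding does essentially better. We prove the first part as Theorem 1 and the second as Theorems 3 and 4. The bounds of (4) for additive measures follow as Theorem 2. The proofs are given in full in Appendices A and B and rely on no cited result.

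**Techniques.** For the upper bounds, (4) estimates each expected moment through Gamma function inequalities. It then passes to all $q$ by union bounds over grids of exponents, chosen range by range. We apply Markov's inequality to a single likelihood ratio that does not involve $q$. After that, each moment is bounded by the maximum of an elementary function of one variable, so no moment is computed and no grid is needed.

The lower bounds in (4) use Alon's rank method (2) for small $q$ and the Larsen–Nelson theorem (8) with metric composition for intermediate $q$. They use an induction over hierarchically separated trees near $q=k$, and a packing argument beyond it. We replace the first two by a comparison with a Gaussian, and the last two by counting pairs of points that share a cell.

**Related work.** Bartal, Fandina and Larsen (3) gave another proof of tightness in the low distortion range, by an encoding argument over a large family of point sets. They also obtained the bound $1+\Omega(1/\sqrt k)$ for a *fixed* $q<\sqrt k$. That result goes beyond the theorem of (4), and we do not reprove it. We know of no other proof of the simultaneous upper bounds.

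Our tools have well-known sources. Applying Markov's inequality to a mixture of likelihood ratios is the method of mixtures of Robbins (10). Weights of the form $1/(t\log^2t)$ appear there and in the calibration of $p$-values (12). Truncating the distortion by a union bound is already done in (4). Positive definiteness of the Gaussian kernel is classical (11), and comparing a measure with a symmetric one through such a kernel is the idea behind Sidelnikov's inequality (13). Our cell count is a multiscale form of the packing argument in (4). The logarithm it produces at $q=k$ is familiar from minimal Riesz energy (7).

**Notation.** Logarithms are natural, $n\ge3$, and all implicit constants are absolute. Put
$$k^{\pm}=k\Big(1\pm\frac1{1+\log n}\Big),\qquad\text{and}\qquad Q=\frac{k}{k-q}\ \text{ for } q<k.$$
Theorem numbers in (4) refer to its full version.

## 2 Upper bounds: all moments of the JL transform

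The *JL transform of dimension $k$*, in its Gaussian form (5), is $f(x)=Tx/\sqrt k$, where $T$ is a $k\times d$ matrix of independent standard normal variables.

**Theorem 1** (Bartal, Fandina and Neiman). *Fix $k\ge1$, an $n$-point set $X\subset\ell_2^d$ and a distribution $\Pi$ over $\binom X2$. With probability at least $1/2$, the JL transform obeys the following bounds on $\ell_q\text{-}dist^{(\Pi)}(f)$ for all $q\ge1$ simultaneously:*

| $1\le q<\sqrt k$ | $\sqrt k\le q\le \frac k4$ | $\frac k4\le q<k$ | $k^-\le q\le k^+$ | $k\le q\le\infty$ |
|---|---|---|---|---|
| $1+O\big(\frac1{\sqrt k}\big)$ | $1+O\big(\frac q{k-q}\big)$ | $O\big((Q\log^2Q)^{1/q}\big)$ | $O\big((\log n)^{1/k}\big)$ | $O\big(n^{\frac2k-\frac2q}(\log n)^{1/q}\big)$ |

This is the explicit form of the theorem, Theorem 55 in (4). The last entry there has the factor $\min\{(\log n)^{1/k},(\log n/(q-k))^{1/q}\}$ in place of our $(\log n)^{1/q}$. Ours is at most twice that factor, because $q^{1/q}\le2$.

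Theorem 1 of (4) abbreviates the last three entries to $Q^{O(1/q)}$, $(\log n)^{O(1/k)}$ and, for $q$ away from $k$, $n^{O(1/k-1/q)}$. These abbreviations must be read up to a constant factor, as Theorem 3(a) below shows at $q=k/2$.

The proof is in Appendix A.1.

**Additive measures and $\sigma$-distortion.** Let $\Pi_q$ be the distribution proportional to $\Pi(u,v)\,d_X(u,v)^q$. The other measures studied in (4) can be written as
$$REM_q=\|dist_f-1\|_{q,\Pi},\qquad Energy_q=\|R-1\|_{q,\Pi},\qquad \Phi_{\sigma,q,r}=\Big\|\frac{R}{\|R\|_{r}}-1\Big\|_{q,\Pi},$$
$$Stress_q=\|R-1\|_{q,\Pi_q},\qquad Stress^*_q=\frac{Stress_q}{\|R\|_{q,\Pi_q}}.$$
In (4) these require a separate integral computation. Appendix A.2 deduces their bounds from Theorem 1.

**Theorem 2.** *In the setting of Theorem 1, with probability at least $1/2$, the measures $REM_q$, $Energy_q$ and $\Phi_{\sigma,q,r}$ are $O(\sqrt{q/k})$ for all $1\le r\le q\le k-1$. On the same event, $Stress_q$ and $Stress^*_q$ obey this bound for all integers $q$ in that range, and for any one further value in the range fixed in advance.*

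## 3 Lower bounds: the equilateral space

Let $E_n$ be the Euclidean space of $n$ points at mutual distance $1$. The following theorem, proved in Appendix B.1, handles the first two columns.

**Theorem 3.** *Let $f:E_n\to\ell_2^k$ be an embedding.*

*(a) If $2\le q\le k$ and $n\ge 24ke^{q/2}/q^2$, then $\ell_q\text{-}dist(f)\ge e^{q/(48k)}$.*

*(b) If $k\ge16$, $n\ge18k$ and $\ell_{\sqrt k}\text{-}dist(f)\le1+A/\sqrt k$, then $\ell_1\text{-}dist(f)\ge1+\Omega(e^{-A}/\sqrt k)$.*

By (a), the second column is tight for every fixed $q$ in its range. The argument in (4) leaves out the values between $\sqrt k$ and $\sqrt{k\log k}$, which were later covered in (3). By (b) and monotonicity in $q$, an embedding that meets all the bounds simultaneously cannot improve on the first column. For $k<16$ see Remark 8.

### 3.1 Phase transition: $q$ near and above $k$

The remaining three columns come from one inequality, proved in Appendix B.2.

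**Theorem 4.** *For $k,q\ge1$, every embedding $f:E_n\to\ell_2^k$ satisfies $\ell_1\text{-}dist(f)\cdot\ell_q\text{-}dist(f)=\Omega(B)$, where $B$ is given by:*

| $q\le k^-$ | $k^-\le q\le k^+$ | $k\le q\le\infty$ |
|---|---|---|
| $Q^{1/q}$ | $(\log n)^{1/k}$ | $n^{\frac1k-\frac1q}$ |

*In particular, $\ell_q\text{-}dist(f)=\Omega(\sqrt B)$ always, and $\ell_q\text{-}dist(f)=\Omega(B)$ if $\ell_1\text{-}dist(f)=O(1)$.*

Thus $Q^{O(1/q)}$, $(\log n)^{O(1/k)}$ and $n^{O(1/k-1/q)}$ are tight up to the constants in the exponents, even for fixed $q$. Theorem 4 contains Theorems 6 and 77 and Claims 72 and 74 of (4), without the factors $k^{-1/4}$ and $k^{-1/2}$ lost there.

## 4 Discussion

Both halves of the proof locate the phase transition in the same integral. Under the JL transform, a pair is contracted by a large factor $r$ with probability of order $r^{-k}$, for fixed $k$. Under any embedding of $E_n$ with bounded average distortion, at least a comparable fraction of the pairs is contracted this much, for $r$ up to about $n^{1/k}$. The $q$-th moment is therefore governed by $\int r^{q-k-1}dr$, which converges at infinity exactly when $q<k$.

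As in (4), the upper and lower exponents for $q>k$ differ by a constant factor. For fixed large $q$, (4) also derives a better constant from a worst case bound of Matoušek (9). The main theorem does not need that refinement, and we have not treated it.

## A Proofs of the upper bounds

### A.1 All $q$ simultaneously

Let $Y(u,v)=\log dist_f(u,v)=|\log R(u,v)|$. For every pair, $kR(u,v)^2$ has the $\chi^2_k$ distribution. Hence all the variables $Y(u,v)$ have the same positive density $p$ on $[0,\infty)$.

**Lemma 5.** *For all $y\ge0$ and $0\le s\le k$, we have $p(y)\le3\sqrt k\,e^{s^2/(2k)-sy}$.*

*Proof.* The $\chi^2_k$ density is proportional to $t^{k/2-1}e^{-t/2}$. Substituting $t=ke^{2z}$ shows that $\log R$ has density $c\,e^{-k\psi(z)}$, where
$$\psi(z)=\tfrac12(e^{2z}-1)-z.$$
For $z\le0$ we have $\psi(z)\le z^2$. Therefore $1/c\ge\int_{-\infty}^0e^{-kz^2}dz=\frac12\sqrt{\pi/k}$, so $2c\le3\sqrt k$. For every $\theta\ge-1$,
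$$\psi(z)-\theta z+\tfrac12\theta^2=\tfrac12(e^z-1-\theta)^2+(1+\theta)(e^z-1-z)\ge0.$$
Taking $\theta=\pm s/k$ gives $k\psi(\pm y)\ge sy-s^2/(2k)$. The lemma follows from $p(y)=c\,e^{-k\psi(y)}+c\,e^{-k\psi(-y)}$. $\square$

*Proof of Theorem 1.* Let $w(t)=(e+t)\log^2(e+t)$, so that $\int_0^\infty dt/w(t)=1$. Put $L=3+\frac2k\log n$, and define
$$h(y)=\frac{\sqrt k}{w(\sqrt k\,y)}+\frac1L\quad\text{for }0\le y\le L,\qquad h(y)=0\quad\text{for }y>L.$$
Consider the event
$$\max_{u\ne v}Y(u,v)\le L\qquad\text{and}\qquad E_\Pi\Big[\frac{h(Y)}{p(Y)}\Big]\le8 .$$
By Lemma 5 with $s=k$, the first condition fails with probability at most $\binom n2\cdot3e^{k/2-kL}<1/8$. For each pair, the expectation of $h(Y)/p(Y)$ over $T$ is $\int h\le2$. By Markov's inequality, the second condition fails with probability at most $1/4$. So the event has probability greater than $1/2$. Fix $T$ in it; the rest of the proof is deterministic.

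Write $e^{qY}=(h/p)(Y)\cdot e^{qY}(p/h)(Y)$ and bound the second factor by its maximum over $[0,L]$. By Lemma 5, for every $q\ge 1$ and every $s\in[0,k]$,
$$\big(\ell_q\text{-}dist^{(\Pi)}(f)\big)^q=E_\Pi\big[e^{qY}\big]\le24\,e^{s^2/(2k)}\max_{0\le y\le L}\ e^{(q-s)y}\min\big\{w(\sqrt k\,y),\ \sqrt k\,L\big\}.\tag{A.1}$$
Two choices of $s$ give the whole table.

**Range $q<k$.** Let $\lambda=\max\{1,\sqrt k/(k-q)\}$ and $s=q+\sqrt k/\lambda$. Then $s\le k$ and $s^2/(2k)\le q^2/k+1$. Since $e+\lambda t\le(e+\lambda)(e+t)$, we have $w(\lambda t)\le4w(\lambda)w(t)$. With $t=\sqrt k\,y/\lambda$, the maximum in (A.1) is therefore at most $\max_{t\ge0}e^{-t}w(\lambda t)=O(w(\lambda))$. Hence, for an absolute constant $C$,
$$\ell_q\text{-}dist^{(\Pi)}(f)\le e^{q/k}\,\big(Cw(\lambda)\big)^{1/q}.$$

- If $k\ge2$ and $q=\sqrt k$, then $\lambda<3$ and the bound is $1+O(1/\sqrt k)$. Monotonicity in $q$ gives the first column, which is empty for $k=1$.
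- If $\sqrt k\le q\le k/4$, then $\lambda=1$ and $1/q\le q/k$. The bound is $e^{O(q/k)}$, which gives the second column.
- If $k/4\le q<k$, then $\lambda\le Q$ and $Q\ge4/3$. So $w(\lambda)=O(Q\log^2Q)$, which gives the third column.

**Range $q\ge k/4$.** Take $s=k$ and write $x_+=\max\{x,0\}$. The right side of (A.1) is at most $24\sqrt k\,e^{k/2}\,L\,e^{(q-k)_+L}$. Taking $q$-th roots and using $L\le5\log n$ gives
$$\ell_q\text{-}dist^{(\Pi)}(f)=O\Big(n^{(2/k-2/q)_+}(\log n)^{1/q}\Big).$$
This is the fifth column, with $q=\infty$ obtained as a limit. It also gives the fourth column: if $k^-\le q\le k^+$, then $q\ge k/2$ and $|1/k-1/q|\le1/\log n$, so replacing $1/q$ by $1/k$ costs a constant factor. $\square$

**Remark 6** (Rescaling for a fixed $q$). Theorems 48 and 51 of (4) improve the constants in the exponents for a single $q\ge k/4$ by rescaling $f$. These bounds also follow from Lemma 5.

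Let $J=\int_0^Le^{(q-k)y}dy$. For each pair, $E[e^{qY}1_{Y\le L}]\le3\sqrt k\,e^{k/2}J$. For $j=\lceil q/2\rceil$ we also have $E[R^{2j}]=\prod_{i=0}^{j-1}(1+2i/k)\le(1+q/k)^j$. By Markov's inequality and the union bound above, with probability at least $1/2$ both $\|1/R\|_{q,\Pi}=O(J^{1/q})$ and $\|R\|_{q,\Pi}=O(\sqrt{q/k})$. As in (4), choose the scale $\alpha$ that makes these two norms equal. Then
$$\ell_q\text{-}dist^{(\Pi)}(\alpha f)=O\big((q/k)^{1/4}J^{1/(2q)}\big).$$
At $q=k$ this is $O((\log n)^{1/(2k)})$, which matches Theorem 4 up to an absolute constant.

### A.2 Additive distortion measures

*Proof of Theorem 2.* We first show that the bounds of Theorem 1 imply $REM_q=O(\epsilon)$, where $\epsilon=\sqrt{q/k}\le1$.

If $k/64<q\le k-1$, then $REM_q\le\ell_{k-1}\text{-}dist^{(\Pi)}(f)=O(1)$ by the third column, and $\epsilon>1/8$.

If $q\le k/64$, then $m=2q/\epsilon=2\sqrt{qk}$ lies in $[\sqrt k,k/4]$. For $y\ge0$ we have $e^y-1\le ye^y\le\epsilon\,e^{2y/\epsilon}$. The second column now gives
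$$REM_q\le\epsilon\,\big(E_\Pi[e^{mY}]\big)^{1/q}\le\epsilon\,e^{O(m^2/(kq))}=O(\epsilon).$$

Apply this with the mixture $\bar\Pi=\frac13\big(\Pi+\mathcal U+\sum_{j\ge1}2^{-j}\Pi_j\big)$ in place of $\Pi$. Let $\nu$ be $\Pi$, $\mathcal U$ or, for integer $q$, $\Pi_q$. Then $\nu\le3\cdot2^q\,\bar\Pi$, so $\|dist_f-1\|_{q,\nu}=O(\epsilon)$. A prescribed non-integer $q$ is handled by giving $\Pi_q$ constant weight in the mixture.

Since $|R-1|\le dist_f-1$ and $1/R\le dist_f$, for $1\le r\le q$ we get
$$\big|\|R\|_{r,\nu}-1\big|\le\|R-1\|_{q,\nu}=O(\epsilon),\qquad \frac1{\|R\|_{r,\nu}}\le\|1/R\|_{r,\nu}=O(1),$$
where the second estimate uses Jensen's inequality. This bounds $Energy_q$, $Stress_q$ and $Stress^*_q$. Finally, with $a=\|R\|_r$, we have $\Phi_{\sigma,q,r}\le(\|R-1\|_{q,\Pi}+|a-1|)/a=O(\epsilon)$. $\square$

## B Proofs of the lower bounds

Fix an embedding $f:E_n\to\ell_2^k$. Let $D=\|f(u)-f(v)\|$ for a uniformly random pair $u\ne v$, and let $Y=|\log D|$. Both $\|D\|_q$ and $\|1/D\|_q$ are at most $\ell_q\text{-}dist(f)$. We bound products of these norms from below. Such products do not change when $f$ is rescaled.

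### B.1 Moments below the phase transition

**Lemma 7.** *Let $U,U'$ be independent, identically distributed, finitely supported random vectors in $\mathbb R^k$ with $E\|U-U'\|^2\le1$. For all $t>0$ and $0<b<1$,*
$$E\,e^{t(1-\|U-U'\|^2)}\ge(1-b^2)^{k/2}e^{bt}.$$

*Proof.* Translate so that $EU=0$. Then $E\|U\|^2\le1/2$. For distributions $\mu,\nu$ on $\mathbb R^k$, let $K(\mu,\nu)=\iint e^{-t\|x-y\|^2}d\mu(x)\,d\nu(y)$. The identity
$$e^{-t\|x-y\|^2}=(4t/\pi)^{k/2}\int e^{-2t\|x-z\|^2}e^{-2t\|y-z\|^2}dz$$
expresses $K$ as an inner product in $L_2(\mathbb R^k)$, so the Cauchy–Schwarz inequality applies to it.

Let $\mu$ be the law of $U$, let $a=b/(1-b)$, and let $\gamma=N(0,\frac a{2t}I_k)$. Gaussian integration and Jensen's inequality give
$$K(\gamma,\gamma)=(1+2a)^{-k/2},\qquad K(\mu,\gamma)=(1+a)^{-k/2}\,E\,e^{-\frac{t\|U\|^2}{1+a}}\ge(1+a)^{-k/2}e^{-\frac t{2(1+a)}}.$$
Therefore
$$K(\mu,\mu)\ge\frac{K(\mu,\gamma)^2}{K(\gamma,\gamma)}\ge\Big(\frac{1+2a}{(1+a)^2}\Big)^{k/2}e^{-\frac t{1+a}}=(1-b^2)^{k/2}e^{-(1-b)t}.$$
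Multiplying by $e^t$ completes the proof. $\square$

*Proof of Theorem 3.* (a) Rescale so that $ED^2=1$, and let $U,U'$ be independent and uniform on $f(E_n)$. Apply Lemma 7 with $t=q/2$ and $b=q/(2k)\le1/2$.

Since $\log(1-b^2)\ge-\frac43b^2$, the right side of the lemma is at least $e^x$, where $x=q^2/(12k)$. On the left side, the event $U=U'$ contributes $e^{q/2}/n\le x/2$. The remaining pairs contribute at most $ED^{-q}$, because $1-D^2\le-\log D^2$. Hence $ED^{-q}\ge e^x-x/2\ge e^{x/2}$. In scale invariant form,
$$\|D\|_2\,\|1/D\|_q\ge e^{q/(24k)}.\tag{B.1}$$
As $q\ge2$, the left side is at most $(\ell_q\text{-}dist(f))^2$ for the original embedding $f$. This proves (a).

(b) Since $n\ge18k>6ek$, inequality (B.1) holds for $q=2$. Thus
$$E\cosh(2Y)=\tfrac12\big(ED^2+ED^{-2}\big)\ge\|D\|_2\,\|1/D\|_2\ge1+\frac1{12k}.$$
Let $s=\sqrt k/2\ge2$. Comparing power series gives $\cosh(sY)-1\ge\frac{s^2}4(\cosh(2Y)-1)$, so $E[\cosh(sY)-1]\ge1/192$.

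For $z\ge0$ we have $\cosh z-1\le e^z-1\le e^z\min\{z,1\}\le\sqrt z\,e^z$. By hypothesis, $Ee^{2sY}\le(1+A/\sqrt k)^{\sqrt k}\le e^A$. Cauchy–Schwarz now gives
$$192^{-2}\le E[sY]\cdot E[e^{2sY}]\le s\,e^A\,EY.$$
Since $\ell_1\text{-}dist(f)=Ee^Y\ge1+EY$, this proves (b). $\square$

### B.2 Phase transition

*Proof of Theorem 4.* Rescale so that $ED=1$. Some image point has mean distance at most $1$ from the image points. The ball of radius $2$ around it therefore contains at least $n/2$ of them.

Let $0<\delta\le1$. By comparing volumes, a maximal $\delta/2$-separated subset of this ball has at most $(1+8/\delta)^k\le(9/\delta)^k$ points. So the ball splits into at most $(9/\delta)^k$ cells of diameter at most $\delta$. By Cauchy–Schwarz, at least $(n/2)^2(\delta/9)^k$ ordered pairs of image points share a cell. At most $n$ of these pairs are diagonal, so
$$\Pr[D\le\delta]\ge\tfrac14(\delta/9)^k-\tfrac1n .$$
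For $72\le r\le n^{1/k}$, the choice $\delta=72/r$ makes the right side at least $r^{-k}$. For $r\le72$, Markov's inequality gives $\Pr[D\le144/r]\ge1/2$. In both cases,
$$\Pr[144/D\ge r]\ge\tfrac12\min\{1,r^{-k}\}\qquad\text{for }0<r\le n^{1/k}.\tag{B.2}$$
Integrating against $qr^{q-1}dr$ gives $E(144/D)^q\ge I/2$, where
$$I=1+q\int_1^{n^{1/k}}r^{q-k-1}\,dr.$$
Returning to the original scale, we obtain
$$\ell_1\text{-}dist(f)\cdot\ell_q\text{-}dist(f)\ge\|D\|_1\,\|1/D\|_q\ge I^{1/q}/288 .$$
It remains to estimate $I$.

- If $q\le k^-$, then $n^{q/k-1}\le e^{-1/2}$. So $I=1+\frac q{k-q}(1-n^{q/k-1})\ge Q/3$.
- If $k^-\le q\le k^+$, then $q\ge k/2$ and $r^{q-k}\ge1/e$ throughout the integral. So $I\ge(\log n)/(2e)$. Moreover $(\log n)^{1/q}=\Theta((\log n)^{1/k})$, because $|1/q-1/k|\le1/\log n$.
- If $q\ge k$, replacing the factor $q$ in front of the integral by $q-k$ gives $I\ge n^{q/k-1}$. The case $q=\infty$ follows as a limit.

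The final assertion of the theorem follows from the product bound and $\ell_1\text{-}dist(f)\le\ell_q\text{-}dist(f)$. $\square$

**Remark 8** (Bounded $k$). For $k<16$, tightness of the first column means that $\ell_1\text{-}dist(f)\ge1+\Omega(1)$ for large $n$. To see this, suppose that $\ell_1\text{-}dist(f)\le2$ and $n\ge576^k$. Then $ED\le2$, and (B.2) with $r=576$, applied to $D/ED$, gives $\Pr[D\le1/2]\ge576^{-k}/2$. Hence $\ell_1\text{-}dist(f)\ge1+576^{-k}/2$.
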